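# Top-K Identification with Arbitrary Expert Rankings: Only the Boundary Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage recommender, experts rank items and an aggregator learns from noisy feedback which $K$ items are best. We determine how many samples this takes for every system of consistent rankings, including overlapping and incomplete ones. Such rankings form a partial order on the $n$ items. Let $B$ be the largest number of items on the boundary of a possible top-$K$ set. We give a polynomial-time algorithm that finds the top $K$ items with confidence $1-\delta$ using $O\big(B\Delta^{-2}\log(n\log(4/\Delta)/\delta)\big)$ expected samples, where $\Delta$ is the unknown gap at rank $K$. For every order, $\Omega(B\Delta^{-2}\log(1/\delta))$ samples are necessary in the worst case. The bounds match up to universal constants once $\delta\le 1/(n\log(4/\Delta))$, and the $\log n$ term cannot be removed. The parameter $B$ can be exponentially smaller than both $K$ and the width of the order. We also prove gap-dependent and fixed-budget guarantees. For disjoint lists, these answer the fixed-confidence question of Chowdhury et al. [2023].

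## 1 INTRODUCTION

Identifying the $K$ best arms of a multi-armed bandit (`K-BAI`) is a standard model for choosing the items on a web page. Without side information every arm must be sampled, which is prohibitive for a large catalogue. Large systems therefore place experts in front of the learner. The experts supply rankings, and feedback is needed only to settle what the rankings leave open.

Chowdhury et al. [2023] formalized this for $N$ disjoint categories, each fully ranked by one expert. They observed that the first mistake of their algorithm can occur only at a *boundary* arm: the last selected or first unselected item of a list. Their complexity measure nevertheless contains a factor that can be as large as the number of arms, and they left the fixed-confidence problem open.

Disjoint lists are only one form of expert knowledge. A news article may be ranked by both the sports desk and the local desk, and a retailer may know only that certain products dominate others. In general, the rankings generate a partial order. We ask what an arbitrary partial order is worth to the learner.

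Sampling the boundary is enough to *verify* a proposed answer. The difficulty is to *find* the answer, since there can be exponentially many candidates, each with its own boundary. We show that finding it costs only $O(\log n)$ constant-confidence passes over a boundary, up to a $\log\log(1/\Delta)$ term.

### 1.1 OUR CONTRIBUTIONS

Write $\ell=\log(n\log(4/\Delta))$.

**Sample complexity for every order.** For every partial order, every $K$ and all $\delta\le1/4$, the optimal worst-case expected number of samples over instances with gap $\Delta\le 1/2$ lies between
$$c\,\frac{B}{\Delta^2}\log\frac1\delta\qquad\text{and}\qquad C\,\frac{B}{\Delta^2}\Big(\log\frac1\delta+\ell\Big)$$
(Theorems 4.1 and 5.1). A term $B\Delta^{-2}\log n$ is already necessary for disjoint lists. Unlike in sorting, the cost of the search is not governed by the number of possible answers (Proposition 5.3).

**Gap-dependent bounds.** The same algorithm replaces the classical sum of inverse squared gaps over all arms by a sum over one boundary. For disjoint lists, it is instance-optimal up to logarithmic factors at every $\delta$, and up to constants for small $\delta$, whenever the arms of ranks $K$ and $K+1$ lie in different lists (Corollary 5.2). A fixed-budget bound follows (Corollary 4.2).

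The main tool is a threshold test that solves a small zero-sum game to decide which boundary to sample next (Section 3).

### 1.2 RELATED WORK

Unstructured `K-BAI` is well understood [Kalyanakrishnan et al., 2012, Bubeck et al., 2013, Chen et al., 2017, Simchowitz et al., 2017]. Its complexity is a sum over all arms. Methods that are optimal as $\delta\to0$ extend to structured models [Garivier and Kaufmann, 2016, Degenne et al., 2019], but their guarantees at a given $\delta$ carry terms polynomial in $n$.

For one ranked list and a known threshold, the problem is noisy binary search [Feige et al., 1994, Karp and Kleinberg, 2007], also studied as the monotone thresholding bandit [Cheshire et al., 2020, 2021]. Without noise, Linial and Saks [1985] showed that a hidden upper set of unrestricted size can be found with a number of queries logarithmic in the number of upper sets. Noiseless selection was solved for sorted lists [Frederickson and Johnson, 1982] and heaps [Frederickson, 1993]. Kaplan et al. [2019] simplified these results and noted the lack of a technique giving tight bounds for general orders.

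We borrow several ideas. Turning a Bayesian potential argument into a prior-free algorithm through a one-step game follows Lattimore and György [2021]. We solve the game by no-regret dynamics [Freund and Schapire, 1999, Zinkevich, 2003]. Occasionally testing whether an arm is close to the threshold comes from Karp and Kleinberg [2007], and separating search from verification comes from Karnin [2016]. Corollary 4.2 is a fixed-confidence to fixed-budget reduction of the kind developed by Balagopalan et al. [2026].

## 2 PROBLEM SETUP

There are $n$ arms. Each pull of arm $e$ gives an independent reward in $[0,1]$ with unknown mean $\mu_e$. The agent knows a partial order $\succeq$ such that $x\succeq y$ implies $\mu_x\ge\mu_y$. We then say that $x$ is above $y$.

Let $\mu_{[j]}$ be the $j$-th largest mean, let $1\le K<n$, and assume $\Delta=\mu_{[K]}-\mu_{[K+1]}>0$. Let $W^*$ be the set of the $K$ best arms. The gaps are
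$$\Delta_e=\mu_e-\mu_{[K+1]}\quad(e\in W^*),\qquad \Delta_e=\mu_{[K]}-\mu_e\quad(e\notin W^*).$$

An *allocation* is an upward-closed set of $K$ arms, and $\mathcal W$ is the set of allocations. In particular, $W^*\in\mathcal W$. Let $\mathrm{In}(W)$ be the set of minimal arms of $W$, and $\mathrm{Out}(W)$ the set of maximal arms of its complement. The *boundary* is $\partial W=\mathrm{In}(W)\cup\mathrm{Out}(W)$. Our complexity measures are
$$B=\max_{W\in\mathcal W}|\partial W|,\qquad H^*=\sum_{e\in\partial W^*}\Delta_e^{-2},\qquad H^{\max}=\max_{W\in\mathcal W}\sum_{e\in\partial W}\Delta_e^{-2}.$$
Some arm of $\mathrm{In}(W^*)$ has mean $\mu_{[K]}$, so
$$\Delta^{-2}\le H^*\le H^{\max}\le B\Delta^{-2}.\tag{1}$$

**Fixed confidence.** An algorithm is *$\delta$-correct* if, on every instance as above, it stops almost surely and returns $W^*$ with probability at least $1-\delta$. Its number of pulls is denoted by $\tau$.

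**Fixed budget.** The agent makes at most $T$ pulls and seeks to minimize the probability $\delta_T$ of a wrong answer.

**Remark 2.1.** We delete arms that lie in no allocation. We also delete arms that lie in every allocation, reducing $K$ accordingly. Thus each arm lies in some allocation and is missing from another. The quantities above refer to this trimmed problem, which we assume is nonempty.

**Examples.** With no rankings, $B=n$. With $N$ disjoint lists, $B\le2N$.

For a hierarchical example, take a complete binary tree with $b$ levels. Replace each node by a list of $2^b$ arms, ranked below the list of its parent, and let $K=b2^b$. An allocation contains at most $b$ complete lists, and at most $b+1$ incomplete lists have a complete parent. Hence $B\le3b+2$ and $\log n=O(b)$, although there are $2^{b-1}$ pairwise incomparable arms.

Throughout, $c,C,C_0,C_1,\dots$ are positive universal constants, and logarithms are natural unless marked otherwise.

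## 3 THRESHOLD TEST: FINDING A CERTIFICATE

Fix a threshold $\theta\in[0,1]$, a tolerance $\varepsilon\in(0,1/4]$ and a failure probability $\beta\in(0,1/2]$. A *certificate* is one of the following:

- $(+,W)$, where $W\in\mathcal W$ and $\mu_e\ge\theta-\varepsilon$ for all $e\in W$;
- $(-,W)$, where $W\in\mathcal W$ and $\mu_e\le\theta+\varepsilon$ for all $e\notin W$.

This section finds a certificate without any gap assumption. Put
$$c_e=\max\{|\mu_e-\theta|,\varepsilon\}^{-2},\qquad \Lambda=\max_{W\in\mathcal W}\sum_{e\in\partial W}c_e .$$
These quantities are unknown to the agent. She uses
$$j_0=\lceil\log_2(4/\varepsilon)\rceil,\qquad J=\log(2nj_0/\beta),\qquad \xi=10^{-4}n^{-4},\qquad\eta=e^{-8}.$$

### 3.1 ALGORITHM

The following Bayesian picture motivates the construction but is not used in the proofs. Let $p_z$ be the posterior probability that $\mu_z>\theta$, and let $W$ hold the $K$ largest values of $p$. On at least one side of $W$, every arm is at least as likely to be correctly placed as misplaced. A misplaced arm forces every comparable boundary arm on its side to be misplaced too. One noisy pass over the boundary therefore gives evidence about the whole side, and shrinks the sum of the square roots of its error probabilities by a constant factor in expectation. This suggests that $O(\log n)$ passes suffice. The algorithm must achieve this without a prior, and despite arms arbitrarily close to $\theta$.

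**Labels.** To *label* arm $e$, for $j=1,\dots,j_0$ compute the mean $\hat\mu$ of a new batch of $\lceil4^jJ\rceil$ samples. Stop with *high* if $\hat\mu>\theta+\varepsilon/2+2^{-j}$, and with *low* if $\hat\mu<\theta-\varepsilon/2-2^{-j}$. If neither ever happens, the label is *close*.

These samples are used for nothing else. They are stored and reused, so each arm has one fixed label. The *cost* of the test is its number of pulls, except that every labeling is charged in full even when it reuses samples.

**State.** The test consists of runs. A run has a parameter $L\le20n\varepsilon^{-2}$, and we put $\lambda=1/(L\varepsilon^2)$. The run partitions the arms into accepted arms $F$, rejected arms $R$ and active arms $A$.

It also keeps a *guess* $\pi=(W,\gamma)$. Here $W\subseteq A$ is upward closed within $A$, $|W|=K-|F|$, and $\gamma\in(0,\infty)^A$. The *sides* of the guess are $W$ and $A\setminus W$. Their *boundary arms* are, respectively, the minimal arms of $W$ and the maximal arms of $A\setminus W$.

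To *anchor* a boundary arm $x$, deactivate all active arms comparable with $x$, including $x$ itself. Accept those in $W$, reject the others, and restrict the guess to the remaining active arms. If $W$ becomes empty, return $(+,F)$. Otherwise, if $A\setminus W$ becomes empty, return $(-,F\cup W)$. Only arms labeled close will be anchored.

**Score of a guess.** Let
$$\mathcal P=\{v\in[0,1]^A: v_x\ge v_y\text{ whenever }x\succeq y\}.$$
For a guess $(W,\gamma)$, put $d_z(v)=1-v_z$ for $z\in W$ and $d_z(v)=v_z$ for $z\in A\setminus W$. Define
$$D(\pi;v)=\log\sum_{z\in W}\frac1{\gamma_z}+\log\sum_{z\in A\setminus W}\frac1{\gamma_z}+\sum_{z\in A}\gamma_z\big(d_z(v)+\xi\big).\tag{2}$$
This is an affine function of $v$.

For $p\in\mathcal P$, define a guess $\pi_p=(W,\gamma)$ as follows. The set $W$ holds the $K-|F|$ largest coordinates of $p$. Ties are broken by a fixed linear extension of the order, so $W$ is upward closed. On each side, put
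$$\rho_z=d_z(p)+\xi,\qquad S=\sum_{z\in\text{side}}\sqrt{\rho_z},\qquad\gamma_z=\frac1{S\sqrt{\rho_z}},\qquad q_z=\frac{\sqrt{\rho_z}}S .$$
The $q_z$ sum to one on each side, $\gamma_z\le1/\xi$, and
$$q_z=\gamma_z\rho_z=\frac{1/\gamma_z}{\sum_{z'\in\text{side}}1/\gamma_{z'}}.\tag{3}$$

**Lemma 3.1 (Best guess).** *For every guess $\pi$ and every $p\in\mathcal P$, we have $D(\pi;p)\ge D(\pi_p;p)\ge2\log\xi$.*

*Proof.* Fix the set $W$ of a guess, and let $\rho_z=d_z(p)+\xi$. By $t\ge1+\log t$ and Cauchy–Schwarz, one side contributes
$$\log\sum\frac1{\gamma_z}+\sum\gamma_z\rho_z\ \ge\ 1+\log\Big(\sum\frac1{\gamma_z}\sum\gamma_z\rho_z\Big)\ \ge\ 1+2\log\sum\sqrt{\rho_z}.$$
The weights defined above give equality. Choosing the largest coordinates of $p$ for $W$ minimizes $\sum\sqrt{\rho_z}$ on both sides at once. Each of these sums is at least $\sqrt\xi$. ∎

**Moves.** Each $p\in\mathcal P$ defines a move, a size $w_p$ and an affine function $g_p$. The move first replaces the current guess by $\pi_p$. Below, $W,\gamma,d,q$ refer to $\pi_p$.

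*Check.* If some side has $\sum_z d_z(p)\le1/2$, choose such a side and label all its boundary arms. If the side is $W$ and no label is low, return $(+,F\cup W)$. If it is $A\setminus W$ and no label is high, return $(-,F\cup W)$. Set
$$w_p=J,\qquad g_p(v)=J\Big(1-\sum_{z\in\text{side}}d_z(v)\Big).$$

*Probe.* If no side qualifies for a check, choose a side on which every $d_z(p)\le1/2$. One exists because $W$ holds the largest coordinates of $p$. Let $\sigma=1$ if this side is $W$, and $\sigma=-1$ otherwise.

Assign each arm of the side to a comparable boundary arm of that side. Let $Z_x$ be the set assigned to $x$, and let $m_x=\sum_{z\in Z_x}q_z$. There are two cases.

- If $\max_x m_x\ge\lambda$, make a *single probe*: take $X=\{x\}$ for a maximizer $x$, and $s=\lambda/m_x$.
- Otherwise make a *full probe*: take $X$ to be all boundary arms of the side, and $s=1$.

Set $w_p=\sum_{x\in X}sm_x$, which equals $\lambda$ or $1$ respectively. Pull each $x\in X$ afresh $n_x=\lceil64Lsm_x\rceil$ times, and let
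$$Y_x=\mathbf 1\{\sigma(\hat\mu_x-\theta)>2/\sqrt{n_x}\}.$$
Multiply $\gamma_z$ by $1+sY_x$ for every $z\in Z_x$. After a single probe, with probability $1/J$, label $x$ and anchor it if it is close. Using the weights before the update, set
$$g_p(v)=\frac12\sum_{x\in X}sm_x\big(1-d_x(v)\big)-\eta s\sum_{x\in X}\sum_{z\in Z_x}\gamma_zd_z(v)-\frac{w_p}{20}.$$

**Choosing a move.** Given the current guess $\pi$, define the affine function
$$h_p(v)=D(\pi;v)-D(\pi_p;v)+g_p(v)-w_p/12 .$$
Let $\kappa=1/(240n)$, $G=\sqrt n\,(4/\xi+J)$ and $I=\lceil nG^2/\kappa^2\rceil$. Starting from $p_1=0$, compute
$$p_{i+1}=\Pi_{\mathcal P}\big(p_i-\kappa G^{-2}\,\nabla h_{p_i}\big),\qquad i=1,\dots,I,\tag{4}$$
where $\Pi_{\mathcal P}$ is Euclidean projection. This uses no samples. It takes $\mathrm{poly}(n,J)$ arithmetic operations and projections, and each projection is a convex quadratic program.

> **Algorithm 1: Threshold Test** $(\theta,\varepsilon,\beta)$
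>
> For $k=0,1,2,\dots$, perform a run with $L=\min\{2^k,20n\varepsilon^{-2}\}$:
>
> 1. Make all arms active. Take any allocation $W$, and $\gamma\equiv1/n$.
> 2. Repeatedly compute (4), draw $i$ uniformly from $\{1,\dots,I\}$, and perform the move of $p_i$.
> 3. If a move returns a pair, output it and stop. Abandon the run as soon as its cost would exceed $4C_0LJ$, with $C_0$ as in (6) below.

### 3.2 COST OF THE TEST

**Theorem 3.2 (Threshold test).** *There is an event $\mathcal E$ of probability at least $1-\beta$ on which Algorithm 1 almost surely returns a certificate, and $\mathbb E[\mathrm{cost}\mid\mathcal E]\le C\Lambda J$.*

**Comparison with prior work.** Running noisy binary search on each chain of a chain decomposition costs an amount proportional to the width of the order. Repeating each query of a noiseless search until it is reliable multiplies the query count by a further logarithm. Theorem 3.2 avoids both losses: its bound has the same order as the cost of labeling one worst-case boundary.

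#### 3.2.1 Proof

Regard all labeling samples as drawn in advance. Let $\mathcal E$ be the event that, for every arm and every $j\le j_0$, the $j$-th batch mean is within $2^{-j}$ of the true mean. Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-\beta$. On $\mathcal E$,
$$\text{high}\Rightarrow\mu_e>\theta+\tfrac\varepsilon2,\qquad\text{low}\Rightarrow\mu_e<\theta-\tfrac\varepsilon2,\qquad\text{close}\Rightarrow|\mu_e-\theta|\le\varepsilon.$$
If $|\mu_e-\theta|>\varepsilon$, labeling ends by the time $2^{-j}\le|\mu_e-\theta|/4$. Hence labeling any arm $e$ costs at most $Cc_eJ$.

From now on, fix labeling samples in $\mathcal E$. The probe samples are independent of them.

**Lemma 3.3 (Anchors).** *For every guess $(W,\gamma)$ available during a run, $F\cup W$ is an allocation. Its boundary contains the boundary arms of both sides and all arms anchored so far in the run. Every returned pair is a certificate.*

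*Proof.* We first show by induction that $F$ is upward closed and $R$ is downward closed. Under this hypothesis, no active arm is above an accepted arm or below a rejected arm.

Suppose a minimal arm $x$ of $W$ is anchored. The active arms above $x$ lie in $W$, and those strictly below $x$ do not. So $F$ becomes $F\cup\{e:e\succeq x\}$ and $R$ becomes $R\cup\{e:e\prec x\}$. Both remain closed. Moreover, $x$ is accepted and everything strictly below it is rejected, so $x$ is minimal in every later set $F\cup W$. Anchoring a maximal arm of $A\setminus W$ is symmetric.

The same closure properties show that $F\cup W$ is upward closed. They also show that minimal arms of $W$ stay minimal in $F\cup W$, and that maximal arms of $A\setminus W$ stay maximal in the complement of $F\cup W$.

Finally, every accepted arm is above a close arm, so its mean is at least $\theta-\varepsilon$. After a successful check of $W$, every arm of $W$ is above a high or close arm and satisfies the same bound. This validates the outputs with sign $+$. The other sign is symmetric. ∎

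Consider a run with $L\ge20\Lambda$, and ignore its cost limit for now. Let $a$ be the current number of anchored arms. Each has $c_e=\varepsilon^{-2}$, and they lie on a common boundary. Therefore $a\lambda\le\Lambda/L\le1$.

Let $v^*_z=\mathbf 1\{\mu_z>\theta\}$ for $z\in A$, so that $v^*\in\mathcal P$. Define the potential
$$\Phi=D(\pi;v^*)-2\log\xi+J(2-a\lambda)$$
while the run continues, and $\Phi=0$ once it has returned. By Lemma 3.1, $\Phi\ge J$ while it continues. Initially $\Phi\le CJ$.

Anchoring only removes positive terms from the sums in (2), and it occurs only when $\lambda\le1$. It therefore lowers $\Phi$ by at least $J\lambda$, whether or not it ends the run.

**Lemma 3.4 (One move).** *For every $p\in\mathcal P$:*

*(a) $g_p(p)\ge w_p/6$.*

*(b) After the guess has been replaced by $\pi_p$, the rest of the move lowers $\Phi$ by at least $g_p(v^*)$ in expectation.*

*(c) The expected cost of the move is at most $CLw_p$.*

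*Proof.* Write $w=w_p$.

*Checks.* We have $g_p(p)\ge J/2$, and the cost is at most $C\Lambda J$ by Lemma 3.3. If $d_z(v^*)=0$ on the whole side, the check succeeds and $\Phi$ drops by at least $J=g_p(v^*)$. Otherwise $g_p(v^*)\le0$ and $\Phi$ does not increase.

*Probes, part (a).* We have $d_x(p)\le1/2$ on the chosen side, and (3) gives $\sum_{z\in Z_x}\gamma_zd_z(p)\le m_x$. Thus $g_p(p)\ge w(1/4-\eta-1/20)\ge w/6$.

*Probes, part (b).* We first bound the increase of the last sum in (2), which is
$$s\sum_{x\in X}Y_x\sum_{z\in Z_x}\gamma_z\big(d_z(v^*)+\xi\big).$$
If $d_z(v^*)=1$ for some $z\in Z_x$, the order implies $\sigma(\mu_x-\theta)\le0$. Then $\mathbb EY_x\le\eta$ by Hoeffding's inequality.

Since the move is not a check, $S^2\ge\sum_z\rho_z\ge1/2$, and so $\xi\gamma_z\le\sqrt{2\xi}$. Also $s\le nw$, because the largest $m_x$ is at least $1/n$. The terms involving $\xi$ thus total at most $n^2\sqrt{2\xi}\,w\le0.015w$. The expected increase is at most
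$$\eta s\sum_{x\in X}\sum_{z\in Z_x}\gamma_zd_z(v^*)+0.015\,w.\tag{5}$$

Next we bound the decrease. Since $s\le1$, we have $1/(1+sY_x)\le1-sY_x/2$. By (3), the logarithmic term of the chosen side falls by at least $\frac12\sum_{x\in X}sm_xY_x$.

Call $x\in X$ *well sampled* if its label is not close and $sm_x\ge c_x/L$. For such an arm $|\mu_x-\theta|>\varepsilon/2$, so
$$n_x\ge64c_x\ge16(\mu_x-\theta)^{-2}.$$
If also $d_x(v^*)=0$, then $\sigma(\mu_x-\theta)\ge4/\sqrt{n_x}$ and $\mathbb EY_x\ge1-\eta$. Hence every well-sampled arm satisfies $\mathbb EY_x\ge1-d_x(v^*)-\eta$.

In a full probe, every arm that is not well sampled has $m_x<c_x/L$. For close arms, this holds because $m_x<\lambda=c_x/L$. By Lemma 3.3, the masses of these arms total at most $\Lambda/L\le w/20$.

In a single probe, $sm_x=\lambda\ge c_x/L$, so $x$ is well sampled unless it is close. If it is close, anchoring lowers $\Phi$ by at least $J^{-1}\cdot J\lambda=w$ in expectation.

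In all cases, the logarithmic term and anchoring together lower $\Phi$ in expectation by at least
$$\frac12\sum_{x\in X}sm_x\big(1-d_x(v^*)\big)-\frac w2\Big(\eta+\frac1{20}\Big).$$
Subtracting (5) proves (b), since $\eta/2+0.025+0.015<1/20$.

*Probes, part (c).* The probe makes at most $64Lw+|X|$ pulls. In a full probe, $|X|\le\Lambda\le Lw$ because every $c_e\ge1$. In a single probe, $|X|=1\le\varepsilon^{-2}=Lw$, and labeling has expected cost at most $J^{-1}\cdot C\varepsilon^{-2}J=CLw$. ∎

The move of $p$ makes progress when evaluated at $p$ itself. The next lemma shows that the mixture of moves makes progress at every point of $\mathcal P$, including the unknown $v^*$.

**Lemma 3.5 (Mixture).** *For every $v\in\mathcal P$, we have $\sum_{i=1}^Ih_{p_i}(v)\ge0$.*

*Proof.* Every move has $w_p\ge1/(20n)$. Lemmas 3.1 and 3.4(a) give $h_p(p)\ge w_p/12\ge\kappa$.

The weights of the current guess never exceed $2/\xi$. Each coordinate of $\nabla h_p$ is therefore at most $4/\xi+J$ in absolute value, and $\|\nabla h_p\|\le G$. Put $\alpha=\kappa/G^2$. Projection does not increase the distance to $v$, so
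$$\|p_{i+1}-v\|^2\le\|p_i-v\|^2-2\alpha\big(h_{p_i}(p_i)-h_{p_i}(v)\big)+\alpha^2G^2 .$$
Summing and using $\|p_1-v\|^2\le n$ gives
$$\sum_{i=1}^Ih_{p_i}(v)\ \ge\ I\kappa-\frac{nG^2}{2\kappa}-\frac{I\kappa}2\ \ge\ 0.\qquad∎$$

We now finish the proof of Theorem 3.2. By Lemma 3.4(b), the complete move of $p$ lowers $\Phi$ in expectation by at least
$$D(\pi;v^*)-D(\pi_p;v^*)+g_p(v^*)=h_p(v^*)+w_p/12.$$
By Lemma 3.5, the conditional expected decrease at each step is therefore at least one twelfth of the conditional expected size of the move.

Since $\Phi\ge0$ and initially $\Phi\le CJ$, the expected total size of all moves is $O(J)$. Sizes are bounded away from zero, so the run ends almost surely. Lemma 3.4(c) gives
$$\mathbb E[\text{cost of the run}]\le C_0LJ.\tag{6}$$

By Markov's inequality, each run with $L\ge20\Lambda$ finishes within its cost limit with probability at least $3/4$. Let $k_0=\lceil\log_2(20\Lambda)\rceil$. Since $\Lambda\le n\varepsilon^{-2}$, all runs with $k\ge k_0$ have $L\ge20\Lambda$. The total expected cost is at most
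$$4C_0J\sum_{k\ge0}2^k\,4^{-\max\{k-k_0,0\}}\le C\Lambda J .$$
The output is a certificate by Lemma 3.3. ∎

## 4 K-BAI: SAMPLE COMPLEXITY AND ERROR PROBABILITY

### 4.1 ALGORITHM

We locate the cutoff by repeated threshold tests, and then verify the resulting candidates on their boundaries.

**Search.** Start with $[\mathrm{lo},\mathrm{hi}]=[0,1]$ and arbitrary allocations $W^+,W^-$. In round $r=0,1,\dots$, call Algorithm 1 with fresh samples and
$$\theta=\frac{\mathrm{lo}+\mathrm{hi}}2,\qquad\varepsilon_r=\frac{\mathrm{hi}-\mathrm{lo}}4=\frac14\Big(\frac34\Big)^r,\qquad\beta_r=\frac1{40(r+1)^2}.$$
On output $(+,W)$, set $\mathrm{lo}=\theta-\varepsilon_r$ and $W^+=W$. On output $(-,W)$, set $\mathrm{hi}=\theta+\varepsilon_r$ and $W^-=W$.

**Verify$(W,\delta')$.** Initially all pairs in $\mathrm{In}(W)\times\mathrm{Out}(W)$ are open. In round $j=1,2,\dots$, take $\lceil4^j\log(4nj^2/\delta')\rceil$ fresh samples of each arm that belongs to an open pair. Settle the pair $(x,y)$ if $\hat\mu_x-\hat\mu_y>2^{1-j}$. Accept $W$ when no pair is open.

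> **Algorithm 2: Boundary Search** $(\delta)$
>
> For stage $i=1,2,\dots$:
>
> 1. Run Search from scratch, and interrupt it when its cost reaches $2^i$.
> 2. For each $W\in\{W^+,W^-\}$, run Verify$(W,\delta/(4i^2))$ for at most $2^i$ pulls. If it accepts, output $W$ and stop.

Every move costs at least one unit, so stage $i$ takes time $2^i\,\mathrm{poly}(n,i)$.

### 4.2 GUARANTEES

**Theorem 4.1 (Sample complexity).** *For every partial order, every $K$ and every $\delta\le1/4$, Algorithm 2 is $\delta$-correct and*
$$\mathbb E\tau\ \le\ C\Big(H^*\log\frac1\delta+\ell\cdot\min\Big\{\frac B{\Delta^2},\ H^{\max}\log(2B)\Big\}\Big),\tag{7}$$
*where $\ell=\log(n\log(4/\Delta))$. In particular, $\mathbb E\tau\le CB\Delta^{-2}\big(\log(1/\delta)+\ell\big)$.*

**Corollary 4.2 (Probability of error).** *Let $Q\ge2$ be the right side of (7) at $\delta=1/16$. There is an algorithm that is given only the order, $K$ and a budget $T$, and achieves*
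$$\delta_T\le7\exp\Big(-\frac{cT}{Q\log^2Q}\Big).$$

**Comparison with prior work.** Consider $N$ disjoint lists of length $K$. Each list contributes at most two arms to any boundary, and its smallest gap is attained on $\partial W^*$. Thus $H^{\max}\le2H^*$, and
$$\mathbb E\tau\le CH^*\big(\log(1/\delta)+\ell\log(2N)\big).\tag{8}$$
Here $H^*$ has at most $2N$ terms, whereas the corresponding sum for LUCB [Kalyanakrishnan et al., 2012] has $NK$ terms.

Up to logarithmic factors, Corollary 4.2 gives the exponent $T/H^*$. The guarantee of Chowdhury et al. [2023] requires $T>NK$, and its complexity measure is bounded in general only by $NK/\Delta^2$. Our measure satisfies $H^*\le2N/\Delta^2$.

#### 4.2.1 Proof

*Proof of Theorem 4.1.* Put $\Gamma=\ell\min\{B\Delta^{-2},H^{\max}\log(2B)\}$. By (1), $H^*\ell\le\Gamma$.

**Correctness of Search.** With probability at least $1-\sum_r\beta_r\ge19/20$, the event of Theorem 3.2 holds in every round. While these events hold, all means in $W^+$ are at least $\mathrm{lo}$, and all means outside $W^-$ are at most $\mathrm{hi}$. Hence
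$$\mathrm{lo}\le\mu_{[K]},\qquad\mathrm{hi}\ge\mu_{[K+1]}.\tag{9}$$
Once $\mathrm{hi}-\mathrm{lo}<\Delta$, either $\mathrm{lo}>\mu_{[K+1]}$ or $\mathrm{hi}<\mu_{[K]}$. The first case forces $W^+=W^*$, and the second forces $W^-=W^*$. From then on, $W^*$ is always one of the two candidates.

**Cost of Search.** This point is reached after the rounds with $4\varepsilon_r\ge\Delta$. In such a round, (9) gives
$$\theta\le\mu_{[K+1]}+6\varepsilon_r,\qquad\theta\ge\mu_{[K]}-6\varepsilon_r.$$
Consequently $\Delta_e\le7\max\{|\mu_e-\theta|,\varepsilon_r\}$ for every arm. The parameters of the test satisfy
$$\Lambda\le\min\{B\varepsilon_r^{-2},\,49H^{\max}\},\qquad J\le C\ell.$$

The terms $B\varepsilon_r^{-2}$ sum geometrically to $O(B\Delta^{-2})$. Alternatively, the rounds with $\varepsilon_r\ge\Delta\sqrt B$ contribute $O(\Delta^{-2})=O(H^{\max})$, and only $O(\log(2B))$ other rounds remain. The expected cost of these rounds, counted while the good events hold, is thus $O(\Gamma)$.

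By Markov's inequality, for any budget of at least $C_1\Gamma$, Search has $W^*$ among its candidates with probability at least $9/10$.

**Verification.** By Hoeffding's inequality, with probability at least $1-\delta'$ all estimates in every round $j$ of Verify are accurate to $2^{-j}$. On this event, acceptance implies that each arm of $\mathrm{In}(W)$ is better than each arm of $\mathrm{Out}(W)$. By the order, $W=W^*$. The error probability of Algorithm 2 is therefore at most $\sum_i2\delta/(4i^2)\le\delta$.

If $W=W^*$, then on the same event a pair $(x,y)$ is settled once $2^{2-j}<\mu_x-\mu_y$. Since $\mu_x-\mu_y\ge\max\{\Delta_x,\Delta_y\}$, Verify accepts within $CH^*(\ell+\log(1/\delta'))$ pulls.

**Stages.** Stage $i$ thus ends the algorithm with probability at least $9/10-1/16>4/5$, provided that
$$2^i\ge C_2\big(\Gamma+H^*\log(1/\delta)+H^*\log i\big).\tag{10}$$
Write $2^i=tH^*$. For $t\ge1$, the bound $1\le H^*\le n\Delta^{-2}$ gives $\log i\le C\ell+\log(1+\log_2t)$. The last term is $o(t)$. Hence (10) holds whenever $2^i\ge C_3(\Gamma+H^*\log(1/\delta))$.

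Let $i_0$ be the first such stage. Stage $i$ makes at most $3\cdot2^i$ pulls, so
$$\mathbb E\tau\le\sum_{i\ge1}3\cdot2^i\,5^{-\max\{i-i_0,0\}}\le C2^{i_0}.$$
This proves (7) and almost sure termination. ∎

*Proof of Corollary 4.2.* For each $i\ge1$, run $M_i=\lfloor T/(2i^22^i)\rfloor$ independent copies of Algorithm 2 with $\delta=1/16$, each limited to $2^i$ pulls. This uses at most $T$ pulls. Find the smallest $i$ at which more than $M_i/2$ copies return the same set, and output that set. If there is no such $i$, answer arbitrarily.

Let $i^*=\lceil\log_2(16Q)\rceil$ and $M=M_{i^*}$. A copy at level $i^*$ returns $W^*$ with probability at least $7/8$. By Hoeffding's inequality, $W^*$ lacks a majority there with probability at most $e^{-M/4}$. At a level $i<i^*$, a wrong set has a majority with probability at most $e^{-M_i/4}$, and $M_i\ge2^{i^*-i}M$.

Summing gives $\delta_T\le5e^{-M/4}$, which also holds trivially when $M=0$. Finally, $M\ge cT/(Q\log^2Q)-1$. ∎

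## 5 LOWER BOUNDS

Call $y\in\mathrm{Out}(W^*)$ *exposed* if it is incomparable with some arm of $\mathrm{In}(W^*)$ of mean $\mu_{[K]}$. Likewise, call $x\in\mathrm{In}(W^*)$ exposed if it is incomparable with some arm of $\mathrm{Out}(W^*)$ of mean $\mu_{[K+1]}$.

For $W\in\mathcal W$ and $\Delta\le1/2$, let $\mu^W$ be the Bernoulli instance with means $(1+\Delta)/2$ on $W$ and $(1-\Delta)/2$ elsewhere.

**Theorem 5.1 (Lower bounds).** *Fix any partial order and any $\delta$-correct algorithm with $\delta\le1/4$.*

*(a) On every Bernoulli instance with means in $[1/4,3/4]$,*
$$\mathbb E\tau\ge c\log(1/\delta)\sum_{e\ \mathrm{exposed}}\Delta_e^{-2}.$$

*(b) For every $\Delta\le1/2$,*
$$\max_{W\in\mathcal W}\mathbb E_{\mu^W}\tau\ \ge\ c\,\frac{B\log(1/\delta)+\log|\mathcal W|}{\Delta^2}.$$

*Proof.* We may assume that the expectations are finite. Let $N_e$ count the pulls of $e$. We use the change-of-measure inequality of Kaufmann et al. [2016, Lemma 1]: if Bernoulli instances $\mu,\mu'$ have different answers, then a $\delta$-correct algorithm satisfies
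$$\sum_e\mathbb E_\mu[N_e]\,\mathrm{kl}(\mu_e,\mu'_e)\ge\log\frac1{2.4\delta}.$$

(a) Let $y\in\mathrm{Out}(W^*)$ be exposed, with witness $x$. Change $\mu_y$ to $\mu_{[K]}$ and $\mu_x$ to $\mu_{[K]}-\zeta$, where $0<\zeta<\Delta$. The arms strictly above $y$ lie in $W^*\setminus\{x\}$, and those strictly below $x$ lie outside $W^*\cup\{y\}$. So the new means respect the order, and their top-$K$ set is $W^*\cup\{y\}\setminus\{x\}$.

Let $\zeta\to0$ and use $\mathrm{kl}(u,v)\le\frac{16}3(u-v)^2$ for $v\in[1/4,3/4]$. This gives $\mathbb EN_y\ge c\Delta_y^{-2}\log(1/\delta)$. Exposed arms of $\mathrm{In}(W^*)$ are symmetric. Summing proves (a).

(b) Under $\mu^W$, every boundary arm is exposed. Indeed, by Remark 2.1, an arm $y\in\mathrm{Out}(W)$ has at most $K-1$ arms strictly above it. Some arm of $W$ is therefore not above $y$, and neither is a minimal arm of $W$ below that arm. The other side is symmetric. Writing $\bar T$ for the maximum in (b), part (a) gives $\bar T\Delta^2\ge cB\log(1/\delta)$.

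Now draw $W$ uniformly and allow the algorithm at most $4\bar T$ pulls. It identifies $W$ with probability at least $1/2$. Each pull carries at most $\mathrm{kl}((1+\Delta)/2,1/2)\le\Delta^2$ nats of information about $W$. Fano's inequality gives $\log|\mathcal W|\le8\bar T\Delta^2+2\log2$. The two bounds together prove (b). ∎

Theorems 4.1 and 5.1(b) give the characterization announced in Section 1.1. For lists, they give more.

**Corollary 5.2 (Disjoint lists).** *Consider $N\ge2$ lists of length $K$, and any $\delta$-correct algorithm with $\delta\le1/4$.*

*(a) Take a Bernoulli instance with means in $[1/4,3/4]$ whose arms of ranks $K$ and $K+1$ lie in different lists. Then $\mathbb E\tau\ge cH^*\log(1/\delta)$, which matches the leading term of (8).*

*(b) If $K\ge N^2$, the worst-case expected sample complexity at gap $\Delta\le1/2$ is at least $cB\Delta^{-2}\log(n/\delta)$.*

*Proof.* In (a), at most two boundary arms are not exposed, while two exposed arms have the smallest possible gap $\Delta$. The exposed arms thus carry at least half of $H^*$.

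In (b), we have $|\mathcal W|=\binom{K+N-1}{N-1}\ge(K/N)^{N-1}$ and $K/N\ge n^{1/3}$. Since $B\le2N$, it follows that $\log|\mathcal W|\ge(B\log n)/12$. ∎

One might expect the expression in Theorem 5.1(b) to be tight for every order and every $\delta$. It is not.

**Proposition 5.3 (Counting answers is not enough).** *For every sufficiently large $m$ and every $d\ge1$, there is an order with $B\le2m+2$, $|\mathcal W|\le2m^d$ and $n\le4m^d$ on which, for $\Delta\le1/2$, every $1/4$-correct algorithm has $\max_W\mathbb E_{\mu^W}\tau\ge cmd/\Delta^2$.*

For $d=m$, this lower bound is of order $m^2/\Delta^2$, although $B+\log|\mathcal W|=O(m\log m)$.

*Proof.* Take a complete $m$-ary tree of depth $d$, with two arms $x_u,y_u$ for each non-root node $u$. If $v$ is a proper descendant of $u$, put $x_v\succ x_u$ and $y_u\succ y_v$. If $u$ and $v$ lie on no common path from the root, put $x_u\succ y_v$. This relation is transitive. Let $K=n/2$.

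An allocation omits the $x$-arms of a node set $U$ and includes the $y$-arms of a node set $V$. Both sets are closed under taking non-root ancestors, and $|U|=|V|$. Each node of $U$ shares a root path with each node of $V$. If $U$ branched, $V$ would consist of common ancestors of the branches, giving $|V|<|U|$. The same holds with the roles reversed. Hence $U=V$ is the path to some node $u$, possibly the root.

Every such path gives an allocation $W_u$. Its boundary is contained in the arms of $u$ and of its children. This proves the bounds on $B$, $|\mathcal W|$ and $n$.

Draw a uniform leaf $u$, and use the instance $\mu^{W_u}$. Fix a depth less than $d$ and condition on the ancestor $v$ of $u$ at that depth. Let $\tau_j$ count the pulls in the subtree of the $j$-th child of $v$, and let $j(u)$ index the subtree containing $u$. Run the algorithm until it stops or $\sum_j\tau_j$ reaches $T_1=\lceil m/(400\Delta^2)\rceil$. Assume $m\ge400$.

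The instances $\mu^{W_v}$ and $\mu^{W_u}$ differ only in subtree $j(u)$. Averaged over $u$, the divergence from the first truncated experiment to the second is at most $\frac{16}3\Delta^2T_1/m\le1/32$. By Pinsker's inequality, their average total variation distance is at most $1/8$.

Let $E_j$ be the event that, in the truncated experiment, either $\tau_j>T_1/2$ or the output is $W_{u'}$ for a node $u'$ in subtree $j$. At most two of these events can occur together. Under the true instance, $E_{j(u)}$ therefore has probability at most $2/m+1/8\le1/4$.

With probability at least $1/2$, the algorithm makes no error and $E_{j(u)}$ fails. It then reaches the limit $T_1$, with at least $T_1/2$ pulls in the wrong child subtrees. For a given leaf, these subtrees are disjoint across depths. Summing over depths gives $\mathbb E\tau\ge dT_1/4$. ∎

## 6 CONCLUSIONS AND FUTURE WORK

For top-$K$ identification, consistent expert rankings replace the number of arms by the size $B$ of the largest boundary. This holds for every partial order. It is exact up to universal constants when $\delta\le1/(n\log(4/\Delta))$, and up to the factor $\ell$ otherwise.

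Three questions remain. First, what is the exact complexity of each order at constant $\delta$? Proposition 5.3 rules out the natural counting formula. Second, can the factor $\log(2B)$ in (7) be removed? Third, the polynomial running time of (4) has a high degree, and a practical implementation would need a faster way to solve the one-step game.
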